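\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\tO}{\widetilde{O}}

\title{The Eigenvector Step Can Make Stratified MCMC\\ Exponentially Slower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The injection measure method of Earle and Mattingly has a basic version and a version that recomputes the strata weights from an eigenvector problem. The second was faster in all of their experiments. We show that it can be exponentially slower, even without sampling error. For every $\chi\in(0,1)$ we construct finite non-reversible chains that satisfy their coupling assumption with a small constant $c$. The basic version halves its error every $O(\log(1/c))$ iterations. The eigenvector version, started from the quasi-stationary distributions, has an error of order one for $c^{-1+\chi}$ iterations. No fixed amount of laziness removes this delay, although laziness makes the asymptotic relaxation time $O(\log^2(1/c))$. In terms of the smallest equilibrium probability, the delay is at least of order $\nu_{\min}^{-1+\chi}$, and an upper bound for lazy finite chains shows that the exponent $1$ is sharp. In contrast, on a finite ergodic chain with positive starting measures, the geometric mean of the same iterates reaches any fixed accuracy within the mixing time, up to a factor logarithmic in the starting probabilities.
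\end{abstract}

\section{Introduction}

Stratified sampling methods for non-reversible dynamics run short trajectories inside subsets of the state space, called strata, and use their exits to decide where the next trajectories start. Examples are nonequilibrium umbrella sampling \cite{DMTVW}, exact milestoning \cite{ABE}, and the injection measure method of Earle and Mattingly \cite{EM}. In the basic version of the last method, the weight of each stratum is carried along by the trajectories. In the eigenvector version, the weights are chosen at each iteration so that the flux into each stratum equals the flux out of it. This extra step can save a great many iterations in practice; see for example \cite{SLWD}.

Earle and Mattingly give a global convergence theorem for the basic version and a local one for the eigenvector version. Both depend on the probability $c$ that two particles in the same stratum can be coupled by the time they exit. They report that the eigenvector version was faster in every simulation, and note that they have no proof of this \cite[Sections 1 and 4]{EM}. The natural improvement of their results would therefore be a global theorem saying that the eigenvector version is never much slower than the basic one.

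Earlier work gives some support to this hope. On a finite state space, the eigenvector version is an instance of iterative aggregation/disaggregation, whose local analysis goes back to Mandel and Sekerka \cite{MS}. That iteration can fail to converge, even locally, for an irreducible aperiodic chain; see Marek and Pultarov\'a \cite{MP} and \cite[Appendix B.2]{EVK}. However, Earle and Van Koten \cite{EVK} show that making the chain lazy always restores local convergence. They also bound the asymptotic rate by the $\ell^2$ contraction constant of the chain itself. For a lazy, rapidly mixing chain, the linearized iteration therefore converges quickly.

We show that the nonlinear iteration need not. On our examples, with a fixed amount of laziness, the time scales are as follows, where $\chi>0$ is as small as we wish.
\begin{center}
\begin{tabular}{ll}
\hline
Basic version, time to halve the error & $O(\log(1/c))$\\
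Eigenvector version, asymptotic relaxation time & $O(\log^2(1/c))$\\
Eigenvector version, time to reach a small fixed error & at least $c^{-1+\chi}$\\
Geometric mean of its iterates, time to reach that error & $O(\log^2(1/c))$\\
\hline
\end{tabular}
\end{center}
The third line is our main result. The examples have $O(\log(1/c))$ strata, so the delay is exponential in both the number of strata and the mixing time. It is caused by a long-lived oscillation which the eigenvector step creates and the true dynamics does not have. It occurs when the method starts from the quasi-stationary distributions, and also when it starts from any fixed nontrivial mixture of these with the exact answer. To our knowledge, no such gap between the local rate and the convergence time was known for these methods.

A gap between last and averaged iterates is known in another setting, that of multiplicative weights in zero-sum games; see Cai et al.\ \cite{Cai}. The eigenvector version also has a multiplicative form, and this gives the last line of the table. The mechanism of our lower bound is different from theirs.

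All of our results concern the iteration without sampling error, as do the theorems of \cite{EM}. The examples are built for the purpose, and we make no claim about typical physical models or about reversible chains.

Section~\ref{method} describes the idea and recalls the method. Section~\ref{results} states the assumptions and theorems. Section~\ref{example} constructs the example, and Section~\ref{proofs} contains the proofs.

\section{The Injection Measure Method}\label{method}

\subsection{Intuition Behind the Lower Bound}

Consider $D$ strata in series, which we call a line. Suppose each particle in the line carries a label telling it where to go at the end. In the basic version, mass takes $D$ iterations to cross the line. In the eigenvector version, flux balance forces the \emph{amount} leaving the line to equal the amount entering it now. The \emph{distribution of labels} still takes $D$ iterations to cross. So mass that enters now is sent to the destination of the mass that entered $D$ iterations ago, however small that mass was.

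We place a pulse of mass on a one-way track. At the end of the track the pulse enters the line, with a label that sends it to the region where the equilibrium is concentrated. The basic version follows this label and converges. But $D$ steps earlier, a tiny fraction of the pulse entered the line with labels pointing to the start of the track. The eigenvector version applies those labels to the whole pulse, which goes around again. When the correct label reaches the end of the line, almost no flux is there to follow it.

Laziness would ordinarily destroy this timing by spreading out the pulse. We choose the labels so that each lap replaces a particle's displacement by the average of two independent displacements. This halves the variance and keeps the pulse narrow. Finally, the early fraction must itself be returned to the pulse. This is done by a still smaller fraction that enters still earlier, and so on. The resulting ramp gives the sharp exponent.

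\subsection{Setting and Notation}

Let $P$ be a Markov kernel on a finite set $A$, partitioned into strata $A_1,\dots,A_J$. The exit kernel $Q(x,\cdot)$ is the law of the first state visited outside the stratum of $x$. We assume throughout that $Q$ is irreducible. Its invariant distribution $\nu^*$ is the equilibrium injection measure, and we write
\[
a_j^*=\nu^*(A_j),\qquad \nu_j^*=\nu^*(\,\cdot\mid A_j),\qquad \nu_{\min}=\min_x\nu^*(x).
\]
Total variation distance is $\|\cdot\|$, the mass of a nonnegative measure $g$ is $|g|$, and $\e_x$ is the point mass at $x$.

As suggested in \cite[Section 3.1]{EM}, we allow laziness. For $p\in(0,1]$, let $Q_p=(1-p)I+pQ$, and define the mixing time
\[
m_p=\min\{n\geq1: Q_p^n(x,y)\ge\tfrac12\nu^*(y)\text{ for all }x,y\}.
\]

\subsection{Statement of the Algorithm}

The basic version maps $\nu$ to $\nu Q_p$. By the definition of $m_p$,
\begin{equation}\label{basic}
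\|\nu Q_p^{n}-\nu^*\|\le 2^{-\lfloor n/m_p\rfloor}\|\nu-\nu^*\|.
\end{equation}

The eigenvector version starts from strictly positive probability measures $\nu_j^0$ on the $A_j$. Given the $\nu_j^n$, it forms the matrix $G^n_{ij}=\nu_i^nQ(A_j)$, finds its invariant probability vector $z^n$, and sets
\begin{equation}\label{eig}
\nu^n=\sum_j z_j^n\nu_j^n,\qquad
\nu_j^{n+1}=(1-p_n)\nu_j^n+p_n\frac{(\nu^nQ)|_{A_j}}{z_j^n}.
\end{equation}
Positivity is preserved and $G^n$ is irreducible, so this is well defined. The choice $p_n=1$ is the eigenvector version of \cite{EM}, and $p_n=p$ is the same method applied to $Q_p$. In the lower bound, $p_n$ may vary with $n$.

\section{Main Results}\label{results}

\subsection{Assumptions}

Our example satisfies the structural hypotheses under which \cite{EM} treats global convergence of the basic version and local convergence of the eigenvector version. We keep the labels used there. Assumptions (A0) and (A1) are irreducibility and drift conditions, which hold for every finite irreducible chain with at least two strata. The others are as follows.

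\begin{assumption}[A2]
Each stratum has a unique quasi-stationary distribution (QSD) $\tilde\nu_j$, and $Q(x,\cdot)\ge c\,\tilde\nu_jQ$ for all $x\in A_j$, where $c\in(0,1)$.
\end{assumption}

\begin{assumption}[B1]
There are $u>0$ and $m\geq1$ such that $\tilde\nu_iQ^n(A_j)\ge ua_j^*$ for all $i,j$ and $n\ge m$.
\end{assumption}

\begin{assumption}[B3]
Let $\tilde G_{ij}=\tilde\nu_iQ(A_j)$ and $G^*_{ij}=\nu_i^*Q(A_j)$. There are constants $\theta_{il}$ such that the invariant vector $z$ of any irreducible stochastic matrix $G\ge c\tilde G$ satisfies
$\max_j|\log (z_j/a_j^*)|\le\sum_{i\ne l}\theta_{il}|G_{il}-G^*_{il}|$.
\end{assumption}

\subsection{Main Theorems}

The first theorem is the lower bound. We prove it by finding a set of pulse-shaped injection measures to which the iteration returns after each lap, with an exponentially small loss of mass.

\begin{theorem}\label{lower}
Fix $\chi\in(0,1)$ and $\alpha,p_*\in(0,1]$. There is a constant $C$ such that, for arbitrarily small $c>0$, there is a finite chain with the following properties.
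\begin{enumerate}
\item[(i)] It has at most $C\log(1/c)$ strata, each with at most $C\log(1/c)$ states. Assumptions (A0)--(A2), (B1) and (B3) hold, with constant $c$ in (A2), and $\nu_{\min}\ge c/4$.
\item[(ii)] For every $p\in[p_*,1]$, $m_p\le C\log(1/c)$.
\item[(iii)] There is a set $\mathcal E$ of strata with $a^*(\mathcal E)\le c^{1-\chi}$ such that the eigenvector version, started from $\nu_j^0=(1-\alpha)\nu_j^*+\alpha\tilde\nu_j$ and run with any sequence $p_n\in[p_*,1]$, satisfies
\[
\|\nu^n-\nu^*\|\ \ge\ z^n(\mathcal E)-a^*(\mathcal E)\ \ge\ \frac\alpha3
\qquad\text{for all }n\le c^{-1+\chi}.
\]
\end{enumerate}
\end{theorem}

The case $\alpha=1$ is a start from the QSDs. For small $\alpha$, every starting measure is within $\alpha$ of the truth. Since the same rare strata are overweighted at every iteration, arithmetic averages of the iterates are also wrong by $\alpha/3$.

The second theorem is included to show that this is essentially the worst a lazy chain can do. Its proof is an entropy dissipation argument. Write $\KL(\nu\|\nu')=\sum\nu\log(\nu/\nu')$, and measure the error within the strata by
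\[
\Phi(\nu)=\sum_ja_j^*\,\KL\big(\nu_j^*\,\big\|\,\nu(\cdot\mid A_j)\big).
\]

\begin{theorem}\label{upper}
Let $p_n=p\in(0,1)$ and $\Gamma=(1-p)/(24m_p^2)$. From any strictly positive start,
\[
\|\nu^n-\nu^*\|^2\le\frac{\Phi(\nu^0)}{2\Gamma\nu_{\min}}\,e^{-\Gamma\nu_{\min}n}
\qquad\text{and}\qquad
\limsup_{n\to\infty}\|\nu^n-\nu^*\|^{1/n}\le e^{-\Gamma/2}.
\]
\end{theorem}

The second estimate is of the same kind as the local bounds of \cite{EVK}. The first says that, for fixed $p$, order $m_p^2/\nu_{\min}$ iterations suffice, up to a logarithm. The chains in Theorem~\ref{lower} need $(4\nu_{\min})^{-1+\chi}$ iterations and have $m_p=O(\log(1/\nu_{\min}))$. So the power of $\nu_{\min}$ cannot be improved, even at the price of any polynomial factor in $m_p$ and $|A|$.

The last theorem shows that the iterates contain the right answer long before any one of them is close to it. Define the normalized geometric mean and a measure of the starting data by
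\[
\hat\nu^n(x)\propto\prod_{i=0}^{n-1}\nu^i(x)^{1/n},\qquad
\Lambda=\max_j\max_{x\in A_j}\log\frac1{\nu_j^0(x)}.
\]

\begin{theorem}\label{mean}
Let $p_n=p\in(0,1]$, let the start be strictly positive, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $m_p<\infty$, then $\|\hat\nu^n-\nu^*\|\le 2m_p\Lambda/n$.
\item[(b)] Suppose there are $m\ge1$, $c'>0$ and probability measures $\xi_j$ with $Q_p^m(x,\cdot)\ge c'\xi_j$ for all $j$ and $x\in A_j$. Then $\Phi(\hat\nu^n)\le m\Lambda/(c'n)$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) weakens the minorization in (A2) by allowing $m$ steps for coupling, and it asks for no rate of mixing between strata. Our example satisfies it with $c'=1/2$, and has $m,\Lambda=O(\log(1/c))$. Thus the weaker hypothesis gives a polynomial bound for the geometric mean, but not for the iterates.

\section{The Example}\label{example}

Fix an integer $k\ge20$ with $(k-2)/(k+8)\ge1-\chi$. For a large integer $W$, set
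\begin{gather*}
D=20W,\qquad H=kD,\qquad N=H+D,\qquad \lambda_0=\frac{10^{-6}}{k+1},\\
\beta=e^{-0.9\lambda_0W},\qquad \epsilon=\beta^{1/(k+3)},\qquad \delta=\beta\epsilon^5=\epsilon^{k+8}.
\end{gather*}
We will have $c=\delta$, so $\log(1/c)$ is proportional to $W$. All estimates below are for $W$ sufficiently large. The symbols $O$ and $o$ refer to $W\to\infty$, and $\tO$ also hides a fixed power of $W$. All three are uniform in everything except $k,\alpha,p_*$.

The \emph{track} is $T=\{-W,\dots,N\}$. The strata are
\begin{itemize}
\item one main stratum $R=T\cup\{o\}$, where $o$ is an extra state;
\item the \emph{line} $L_d=\{d\}\times R$, $1\le d\le D$, whose second coordinate is the \emph{label};
\item one-point strata $\{x'\}$ for $x\in R\setminus\{N\}$, and one more, $\{o''\}$.
\end{itemize}
The one-point strata allow moves within $R$ to be made by exits.

Let $\bar w(x)=\epsilon^{\,k+5-x/D}$. This function is increasing, with $\bar w(2D)=\beta$ and $\bar w(H)=\epsilon^5$. Each $x\in R$ has a probability $w(x)$ of entering the line, and a label $y(x)$:
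\begin{center}
\begin{tabular}{llll}
\hline
 & position & $w(x)$ & $y(x)$\\
\hline
ramp & $2D\le x<H-5W$ & $\bar w(x)$ & $x+D$\\
window & $|x-H|\le W$ & $\epsilon^4$ & $\lfloor (x-H)/2\rfloor$\\
margins & $W<|x-H|\le5W$ & $\epsilon^4$ & $o$\\
end & $x=N$ & $1$ & $o$\\
 & all other $x\in R$ & $0$ & $o$\\
\hline
\end{tabular}
\end{center}

Define a kernel $K_0$ as follows. From $x\in R$ it moves to $(1,y(x))$ with probability $w(x)$, and otherwise to $x'$. It moves $(d,y)$ to $(d+1,y)$ for $d<D$, and $(D,y)$ to $y$. It moves $x'$ to $x+1$ for $x\in T\setminus\{N\}$. Finally, it moves $o'$ to $o$ or $o''$ with equal probabilities, and $o''$ to $o$.

Let $K(x,\cdot)=K_0(x,\cdot)$ for $x\notin R$. For $x\in R$, let
\[
K(x,\cdot)=(1-\beta-|T|\delta)K_0(x,\cdot)+\beta\,\e_{(1,o)}+\delta\sum_{y\in T}\e_{(1,y)}.
\]
In each stratum $A_j$ choose a base point $x_j$, taking $0$ in $R$ and $(d,o)$ in $L_d$. Let $\tilde\nu_j=(1-\delta)\e_{x_j}+\delta\,\mathrm{Unif}(A_j)$. Our chain is
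\[
P(x,\cdot)=(1-\delta)K(x,\cdot)+\delta\tilde\nu_j,\qquad x\in A_j .
\]
Every $K$-step changes the stratum. Hence $\tilde\nu_j$ is the unique QSD of $P$ in $A_j$, $\tilde\nu_jQ=\tilde\nu_jK$, and
\begin{equation}\label{Q}
Q(x,\cdot)=(1-\delta)K(x,\cdot)+\delta\,\tilde\nu_jK,\qquad x\in A_j .
\end{equation}
In particular, (A2) holds with $c=\delta$. The exit time has the same law from every state. So the errors in the weights $z^n$ are also the errors in the estimated probabilities of the strata under the invariant measure of $P$.

\section{Proofs}\label{proofs}

\subsection{The Equilibrium and the Basic Version}

We first check that the true dynamics quickly settles on $\Omega=\{o,o',o''\}$.

\begin{lemma}\label{true}
Parts (i) and (ii) of Theorem~\ref{lower} hold with $c=\delta$. Moreover,
\[
\nu^*(A\setminus\Omega)=\tO(\beta),\qquad \nu_R^*(T)=\tO(\delta),\qquad \nu^*_{L_d}(\{d\}\times T)=\tO(\epsilon^5).
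\]
\end{lemma}

\begin{proof}
Call a transition direct if it is $x\to x'$ or $x\to(1,o)$ with $x\in R$, or a $K_0$-transition from a state outside $R$. Each $Q$-step is direct with probability at least $1-2\epsilon^4$. From any state, direct steps lead to $o$ within $O(W)$ steps. Conversely, every state can be reached from $o$ along a path of probability at least $(1-o(1))\delta$. So $Q$ and $P$ are irreducible, and all mean hitting times of $o$ are $O(W)$.

On $\Omega$, a $Q$-step agrees with a $K_0$-step except with probability at most $2\beta$. The restriction of $K_0$ to $\Omega$ is a fixed irreducible aperiodic chain, with invariant law $\pi_\Omega=(\frac25,\frac25,\frac15)$. The $Q_p$-chain takes a $Q$-step with probability $p\ge p_*$ at each time. By a binomial tail bound, there is therefore $n_*=O(W)$ with $\|Q_p^{n_*}(x,\cdot)-\pi_\Omega\|\le\epsilon$ for all $x$ and all $p\in[p_*,1]$.

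It follows that $\nu^*(o)\ge1/3$. The paths from $o$ then give $\nu_{\min}\ge\delta/4$ and $\nu^*((d,o))\ge\beta/4$. By submultiplicativity,
\[
\|Q_p^{(k+9)n_*}(x,\cdot)-\nu^*\|\le(2\epsilon)^{k+9}=o(\delta).
\]
Thus $m_p=O(W)$, and (B1) holds with $u=1/2$. Since the QSDs are positive, $\tilde G$ is irreducible. The stochastic matrices $G\ge c\tilde G$ form a compact convex set of irreducible matrices, on which $\log z$ is smooth. This gives (B3).

The stationary mass of a set not containing $o$ is at most the stationary flux into it times the largest mean hitting time of $o$. The flux into $A\setminus\Omega$ is at most $2\beta$. The flux into the set of states of the form $y$, $y'$ or $(d,y)$ with $y\in T$ is at most $(|T|+1)\delta$. The three estimates follow, using $\nu^*(R)\ge1/3$ and $\nu^*(L_d)\ge\beta/4$.
\end{proof}

\subsection{The Eigenvector Version as a Delay Equation}

Write $s_n=\nu_R^n$, and let $\rho_{d,n}$ be the law of the label under $\nu^n_{L_d}$. Define two measures on $R$, the input and output of the line, by
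\[
\In_n(y)=(s_nQ)((1,y)),\qquad B_n=|\In_n|,\qquad \Out_n=B_n\,\nu^n_{L_D}Q .
\]
The eigenvector equation can be solved by inspection:
\begin{equation}\label{weights}
z^n_{L_d}=z_R^nB_n,\qquad z^n_{x'}=z^n_R\,(s_nQ)(x'),\qquad z^n_{o''}=z^n_{o'}/2 .
\end{equation}
Let $\gamma=(1-\delta)(1-\beta-|T|\delta)$. Let $S$ be the sub-stochastic kernel on $T$ whose only nonzero entries are $S(x,x+1)=\gamma(1-w(x))$ for $x<N$, and put $S_n=(1-p_n)I+p_nS$. Then (\ref{eig}), (\ref{Q}) and (\ref{weights}) give
\begin{align}
s_{n+1}|_T&=(s_n|_T)S_n+p_n\Out_n|_T+(\text{a nonnegative measure of mass at most }\delta),\label{track}\\
s_{n+1}(o)&\le s_n(o)+\Out_n(o)+\delta.\label{leak}
\end{align}

The next lemma says that the output is a rescaled copy of an earlier input. Set
\[
\sigma_n=\sum_{i<n}p_i,\qquad \zeta_{n,r}=\sigma_n-\sigma_r-D .
\]
We will often use that a Bernoulli variable $\omega$ of mean $p$ satisfies
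\begin{equation}\label{bern}
\E e^{\lambda(\omega-p)}\le e^{p(e^\lambda-1-\lambda)}\le e^{p\lambda^2},\qquad |\lambda|\le1 .
\end{equation}

\begin{lemma}\label{delay}
Suppose $\sigma_n\le2N$. There are weights $q_n(r)\ge0$, $0\le r<n$, which vanish unless $|\zeta_{n,r}|\le W/10$, and a nonnegative measure $\Err_n$, such that
\begin{gather}
\sum_rq_n(r)\,e^{\lambda\zeta_{n,r}+\lambda^2\sigma_r}\le e^{\lambda^2\sigma_n}\qquad(|\lambda|\le1),\label{stop}\\
\Out_n\le\sum_rq_n(r)\frac{B_n}{B_r}\In_r+\Err_n,\qquad
\Err_n(T)\le\beta\epsilon+B_n\max_d\rho_{d,0}(T).\label{out}
\end{gather}
If $\sigma_n>D+W$, then $|\Err_n|\le\beta\epsilon$ and, for every $d$,
\begin{equation}\label{content}
\rho_{d,n}(T)\le\beta\epsilon+\max\{\In_r(T)/B_r:\ r<n,\ \zeta_{n,r}\le W/10\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho_{0,i}=\In_i/B_i$. By (\ref{eig}) and (\ref{weights}), a sample from $\rho_{d,i+1}$ is, with probability $1-p_i$, a sample from $\rho_{d,i}$. With probability $p_i$ it is a sample from $\rho_{d-1,i}$, altered with probability at most $\delta$.

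Take independent Bernoulli variables $\omega_i$ of means $p_i$. Let $r_d$ be the index of the $d$-th success in the list $\omega_{n-1},\omega_{n-2},\dots,\omega_0$. Unrolling the recursion, a sample from $\rho_{d,n}$ is drawn from $\In_{r_d}/B_{r_d}$ if $r_d$ exists, and otherwise from some $\rho_{d',0}$ with $d'\geq1$. It is then altered with probability at most $D\delta$. The same description, with $d=D$, applies to $\Out_n/B_n$.

By (\ref{bern}), $\exp\sum_{i=r}^{n-1}[\lambda(p_i-\omega_i)-\lambda^2p_i]$ is a supermartingale as $r$ decreases. The maximal inequality with $\lambda=\pm W/(40N)$ shows that the event
\[
\max_r\Big|\sum_{i=r}^{n-1}(p_i-\omega_i)\Big|>\frac W{10}
\]
has probability at most $2e^{-W^2/(800N)}\le\beta^2$. Outside this event, $|\sigma_n-\sigma_{r_d}-d|\le W/10$ whenever $r_d$ exists, and $r_1,\dots,r_D$ all exist if $\sigma_n>D+W$.

Let $q_n(r)=\mathbb P(r_D=r)$ if $|\zeta_{n,r}|\le W/10$, and $q_n(r)=0$ otherwise. Optional stopping at $r_D$ gives (\ref{stop}). The other claims follow from $B_n\le1$ and $\beta^2+D\delta\le\beta\epsilon$.
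\end{proof}

\subsection{Survival of the Pulse}

We now define the set to which the iteration keeps returning. Say that the injection measures carry a \emph{pulse of mass $\mu$} if $s|_T=g+b$, where $g,b\ge0$, $|g|=\mu$, and the following hold.
\begin{enumerate}
\item[(P1)] The law $g/\mu$ has mean $\bar x_0\in[-5W,5W]$. Its centered moment generating function $\varphi$ satisfies $\varphi(\lambda)\varphi(-\lambda)\le2e^{32N\lambda^2}$ for $|\lambda|\le\lambda_0$.
\item[(P2)] The remainder is small: $U(b):=\sum_x(N+1-x)b(x)\le\beta/2$.
\item[(P3)] The line holds few track labels: $\rho_d(T)\le\epsilon$ for $1\le d\le D$.
\end{enumerate}

\begin{lemma}\label{lap}
Suppose there is a pulse of mass $\mu\ge\alpha/2$ at time $0$. Then there is $n_2\ge1$ such that $s_n(T)\ge\mu-\beta\epsilon^{-9/2}$ for $0\le n\le n_2$, and there is a pulse of mass at least $\mu-2\beta\epsilon^{-9/2}$ at time $n_2$.
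\end{lemma}

We prove this by induction over one lap, with two intermediate lemmas. Let $\bar x_n=\bar x_0+\sigma_n$ be the nominal position of the pulse. Let $n_1$ and $n_2$ be the first times at which $\bar x_n\ge N-3W$ and $\bar x_n\ge N+3W$, respectively. Then $n_2=O(W)$ and $N/2\le\sigma_{n_2}\le2N$.

We write $s_n|_T=g_n+h_n+b_n$, where $g_n$ is the old pulse, $h_n$ is the new one, and $b_n$ is the remainder. Initially these are $g$, $0$ and $b$. At each step, all three are moved by $S_n$, and we choose a splitting $\Out_n|_T=\Good_n+\Bad_n$ into nonnegative measures. We add $p_n\Good_n$ to the old pulse if $n<n_1$, and to the new pulse otherwise. We add $p_n\Bad_n$ and the last term of (\ref{track}) to the remainder. The induction hypothesis is that, for $|\lambda|\le\lambda_0$,
\begin{align}
\sum_xg_n(x)e^{\lambda(x-\bar x_n)}&\le(1+\epsilon)^n\mu\,\varphi(\lambda)\,e^{\lambda^2\sigma_n},\tag{I1}\\
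\sum_xh_n(x)e^{\lambda(x-\bar x_n+N)}&\le1.01\,\mu\,\varphi(\lambda/2)^2e^{2N\lambda^2},\tag{I2}\\
U(b_n)\le\beta,\qquad s_n(T)&\ge\mu-\beta\epsilon^{-9/2}.\tag{I3}
\end{align}
These hold at $n=0$. By (\ref{bern}), applying $S_n$ and advancing $\bar x_n$ multiplies the left sides of (I1) and (I2) by at most $e^{p_n\lambda^2}$.

We record some consequences of (I1)--(I3). By Jensen's inequality and (P1), $1\le\varphi(\lambda)\le2e^{32N\lambda^2}$. Also $N\lambda_0^2=2\cdot10^{-5}\lambda_0W$. So the right sides of (I1) and (I2) are at most $e^{0.01\lambda_0W}$, and Markov's inequality gives
\begin{equation}\label{tails}
g_n(|x-\bar x_n|\ge W)\le2\beta^{1.1}\le\beta\epsilon,\qquad
g_n(|x-\bar x_n|\ge0.19W)\le2\beta^{0.2}\le\epsilon .
\end{equation}
The same holds for $h_n$ with center $\bar x_n-N$. Let $g_n^\circ$ and $h_n^\circ$ be the restrictions of $g_n$ and $h_n$ to sites within $W$ of their centers. Then $f_n=s_n|_T-g_n^\circ-h_n^\circ$ has mass at most $2\beta$. Since $w=0$ on the support of $h_n^\circ$,
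\begin{equation}\label{in}
\In_n=\gamma\sum_x(g_n^\circ+f_n)(x)\,w(x)\,\e_{y(x)}+\beta\e_o+\big(\text{a nonnegative measure of mass }\tO(\delta)\big).
\end{equation}
Sites with labels in $T$ have $w\le\epsilon^4$. Hence
\begin{equation}\label{in2}
\In_n=\gamma\sum_xg_n^\circ(x)w(x)\e_{y(x)}+E_n,\qquad E_n\geq 0,\quad \beta\le|E_n|\le4\beta,\quad E_n(T)\le3\beta\epsilon^4 .
\end{equation}
Finally, for $n\le n_1$ we have $h_n=0$, so $|g_n^\circ|\ge(1-o(1))\mu$.

\medskip
In the first part of the lap, the ramp returns to the pulse almost all of the mass that enters the line.

\begin{lemma}\label{cruise}
Let $n<n_1$, and suppose (I1)--(I3) hold up to time $n$. Then $\Out_n(o)=O(\beta\epsilon^{-3})$. There is a splitting with $|\Bad_n|=O(\beta\epsilon)$ for which (I1) and (I2) hold at time $n+1$.
\end{lemma}

\begin{proof}
If $\sigma_n\le D+W$ or $\bar x_n>H+6W$, then $w=0$ on the support of $g_n^\circ$, and so $B_n\le4\beta$. Lemma~\ref{delay} and (P3) therefore give $\Err_n(T)\le5\beta\epsilon$ in all cases.

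We claim that $B_n/B_r\le\epsilon^{-3}$ whenever $q_n(r)>0$. Since $B_r\geq\beta$, we may assume $\bar x_n\le H+6W$. Then $g_r^\circ$ is supported to the left of $H-5W$, where $w+\beta\ge\bar w$. So $B_r\ge\frac\alpha4\bar w(\bar x_r-W)$. On the other hand, $w(x)\le\epsilon^{-5/4}\bar w(x)$ for all $x<N$, so $B_n\le\epsilon^{-5/4}\bar w(\bar x_n+W)+4\beta$. Hence
\[
\frac{B_n}{B_r}\le\frac4\alpha\,\epsilon^{-5/4-(D+2.1W)/D}+4\le\epsilon^{-3}.
\]

If $\sigma_n>D+W$ and $\bar x_n\le H+6W$, the same support property gives $\In_r(o)\le4\beta$. Then (\ref{out}) gives $\Out_n(o)\le4\beta\epsilon^{-3}+\beta\epsilon$. In the other cases, $\Out_n(o)\le B_n\le4\beta$.

Since $\bar x_n<N-3W$, the measure $g_r^\circ$ is supported to the left of $H-1.9W$ whenever $q_n(r)>0$. So the only track labels it produces come from the ramp, where $w\le\epsilon^5$. By (\ref{out}) and (\ref{in2}), we can choose
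\[
\Good_n\le\epsilon^2\sum_rq_n(r)\sum_xg_r^\circ(x)\,\e_{x+D},\qquad|\Bad_n|\le8\beta\epsilon .
\]
Now $x+D-\bar x_{n+1}=(x-\bar x_r)-\zeta_{n,r}-p_n$. By (I1) and (\ref{stop}), $\Good_n$ adds at most $3\epsilon^2(1+\epsilon)^n\mu\varphi(\lambda)e^{\lambda^2\sigma_n}$ to the left side of (I1). This proves (I1) at time $n+1$. Since $h_{n+1}=0$, (I2) is trivial.
\end{proof}

In the second part of the lap, the whole pulse enters the line and is rebuilt near the origin.

\begin{lemma}\label{passage}
Let $n_1\le n<n_2$, and suppose (I1)--(I3) hold up to time $n$. Then $\Out_n(o)=O(\beta\epsilon^{-4})$. With the splitting below, used at each of the steps $n_1,\dots,n$, we have $|\Bad_n|=\tO(\beta\epsilon)$, and (I1) and (I2) hold at time $n+1$.
\end{lemma}

\begin{proof}
Nothing is added to the old pulse, so (I1) persists. Put $u_n=g_n^\circ(N)$ and $\theta_n=N-\bar x_n$, so that $|\theta_n|\le3W$. By (\ref{in2}), $B_n\le u_n+4\beta$.

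If $q_n(r)>0$, then $\bar x_r=H-\theta_n-\zeta_{n,r}$. So $r<n_1$, and $g_r^\circ$ is supported within $4.1W$ of $H$, where $w=\epsilon^4$. Thus $B_r\ge(1-o(1))\mu\epsilon^4$. In (\ref{in}), the ramp contributes mass at most $2\beta\epsilon^5$ to $\In_r$. By (\ref{out}), up to a measure of mass $\tO(\beta\epsilon)$, the measure $\Out_n|_T$ is bounded by
\begin{equation}\label{product}
\frac{1+o(1)}{\mu}\sum_rq_n(r)\sum_{|x-H|\le W}(u_n+4\beta)\,(g_r^\circ+f_r)(x)\,\e_{y(x)} .
\end{equation}
For a term of this sum, let $\theta'=x-\bar x_r$ be the displacement of the particle that wrote the label. Let $\theta''=y(x)-\bar x_{n+1}+N$ be the displacement in the new pulse. Since $x-H=\theta'-\theta_n-\zeta_{n,r}$ has modulus at most $W$,
\begin{equation}\label{average}
\Big|\theta''-\frac{\theta_n+\theta'-\zeta_{n,r}}2\Big|\le2,\qquad
|\theta''-\theta_n|\le0.61W,\qquad|\theta''-\theta'|\le0.61W .
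\end{equation}

Expand the product in (\ref{product}). Call the terms containing $u_ng_r^\circ$ the main terms. The other terms have total mass $O(\beta)$; call them near if $|\theta''|\le0.8W$, and far otherwise. In a far term, both $|\theta_n|$ and $|\theta'|$ are at least $0.19W$. By (\ref{tails}), the far terms therefore have total mass $O(\beta\epsilon)$. Let $\Good_n$ be the minimum of $\Out_n|_T$ and the sum of the main and near terms. Then $|\Bad_n|=\tO(\beta\epsilon)$.

We turn to (I2). The near terms from any one step add $O(\beta e^{0.8\lambda_0W})=O(e^{-0.1\lambda_0W})$ to its left side. By (\ref{average}), (I1) and (\ref{stop}), the main terms from step $i$ add at most
\[
(1+o(1))\,e^{2\lambda_0}\varphi(\lambda/2)\,e^{N\lambda^2/2}\;p_iu_ie^{\lambda\theta_i/2}.
\]
To sum over $i$, put $t=\lambda/2$ and $M_i=\sum_xg_i(x)e^{t(x-\bar x_i)-t^2\sigma_i}$. Since $g_{i+1}=g_iS_i$ and $S(N,\cdot)=0$, inequality (\ref{bern}) gives
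\[
M_{i+1}+p_ig_i(N)\,e^{t(N+1-\bar x_{i+1})-t^2\sigma_{i+1}}\le M_i .
\]
Telescoping and using (I1) at time $n_1$, we get
\[
\sum_{i=n_1}^{n}p_iu_ie^{\lambda\theta_i/2}\le(1+o(1))\,e^{\lambda_0}\mu\,\varphi(\lambda/2)\,e^{N\lambda^2/2}.
\]
Later motion along the track multiplies each contribution by at most $e^{(6W+1)\lambda^2}\le e^{N\lambda^2}$. Since $\mu\varphi(\lambda/2)^2\geq\alpha/2$, the left side of (I2) at time $n+1$ is at most $(e^{3\lambda_0}+o(1))\mu\varphi(\lambda/2)^2e^{2N\lambda^2}$. This proves (I2).

It remains to bound the loss. If $q_n(r)>0$, then $\In_r(o)\le\epsilon^4g_r(|x-H|>W)+4\beta$. So (\ref{out}) gives
\[
\Out_n(o)\le O(\beta\epsilon^{-4})+O(1)\cdot u_n\sum_rq_n(r)\,g_r\big(|\theta'-\theta_n-\zeta_{n,r}|>W\big).
\]
By Markov's inequality, (I1) and (\ref{stop}), the expression multiplying $O(1)$ is at most
\[
\sum_{\lambda=\pm\lambda_0}e^{-\lambda_0W}\,\big(u_ne^{-\lambda\theta_n}\big)\sum_rq_n(r)e^{-\lambda\zeta_{n,r}}\sum_xg_r(x)e^{\lambda\theta'}
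\le2e^{-0.98\lambda_0W}\le\beta.\qedhere
\]
\end{proof}

We can now close the induction and show that the new pulse satisfies the same bounds as the old one. The narrowing comes from averaging two independent copies in (\ref{average}). This mechanism is familiar from inelastic Maxwell models \cite{BK}.

\begin{proof}[Proof of Lemma~\ref{lap}]
For every $b\ge0$ on $T$, we have $|b|\le U(b)\le2N|b|$ and $U(bS_n)\le U(b)-p_n|b|$. Suppose (I1)--(I3) hold up to time $n<n_2$. Lemmas~\ref{cruise} and~\ref{passage} give (I1) and (I2) at time $n+1$. Together with (\ref{leak}), they also give
\begin{equation}\label{remainder}
U(b_{n+1})\le\frac\beta2\,e^{-\sigma_{n+1}/(2N)}+\tO(\beta\epsilon),\qquad
s_{n+1}(T)\ge\mu-\tO(\beta\epsilon^{-4}).
\end{equation}
This implies (I3). So (I1)--(I3) hold up to time $n_2$.

At time $n_2$, take $h_{n_2}$ as the pulse and $b_{n_2}+g_{n_2}$ as the remainder. Every site is at distance at least $3W$ from $\bar x_{n_2}$, so $|g_{n_2}|\le\beta\epsilon$. Since $\sigma_{n_2}\ge N/2$, (\ref{remainder}) gives (P2). By (I3), $|h_{n_2}|\ge\mu-2\beta\epsilon^{-9/2}$.

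If $r<n_2$ and $\zeta_{n_2,r}\le W/10$, then $\bar x_r\ge H+2.9W$, so $g_r^\circ$ produces only the label $o$. By (\ref{in2}), $\In_r(T)/B_r\le3\epsilon^4$. Now (\ref{content}) gives (P3).

By (I2) and Jensen's inequality, the mean of the new pulse is within $W$ of $\bar x_{n_2}-N\in[3W,3W+1]$. To check its spread, let $X,X'$ be independent with law $g/\mu$, and put
\[
\Psi(\lambda)=\varphi(\lambda)\varphi(-\lambda)=\E\cosh\big(\lambda(X-X')\big),\qquad v=32N\lambda^2 .
\]
Such a product does not depend on the centering. So (I2) shows that the corresponding function for the new pulse is at most $1.03\,\Psi(\lambda/2)^2e^{v/8}$. By (P1), $\Psi(\lambda/2)^2\le4e^{v/2}$. By Jensen's inequality, also
\[
\Psi(\lambda/2)^2\le\E\cosh^2\big(\lambda(X-X')/2\big)=\tfrac12(1+\Psi(\lambda))\le\tfrac32e^v .
\]
Combining these two bounds with exponents $\frac14$ and $\frac34$ gives $\Psi(\lambda/2)^2\le1.92\,e^{7v/8}$. Since $1.03\times1.92<2$, the new pulse satisfies (P1).
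\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Lemma~\ref{true}, only (iii) remains. The same lemma shows that the starting measures carry a pulse with $g=\alpha(1-\delta)\e_0$, because the remainder has mass $\tO(\delta)$ and $\rho_{d,0}(T)=\tO(\epsilon^5)$. Apply Lemma~\ref{lap} repeatedly, resetting the time to $0$ after each lap. Over $\lceil\epsilon^5/\beta\rceil$ laps, the pulse loses mass $O(\epsilon^{1/2})$. Therefore $s_n(T)\ge(1-o(1))\alpha$ for all
\[
n\le\epsilon^5/\beta=\delta^{-(k-2)/(k+8)},
\]
and this range includes all $n\le c^{-1+\chi}$.

Let $\mathcal E$ consist of all strata other than $R$, $\{o'\}$ and $\{o''\}$. Then $a^*(\mathcal E)=\tO(\beta)\le\beta\epsilon^{-5}\le c^{1-\chi}$. Put $t=1-(s_nQ)(o')$, so that $t\ge(1-\delta)s_n(T)$. By (\ref{weights}),
\[
z^n(\mathcal E)\ge tz_R^n,\qquad 1-z^n(\mathcal E)=\big(1+\tfrac32(1-t)\big)z_R^n .
\]
Hence $z^n(\mathcal E)\ge\frac25t\ge(\frac25-o(1))\alpha$, which proves (iii).
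\end{proof}

\subsection{The Upper Bounds}

We return to a general finite chain and a constant $p$. Both upper bounds start by writing (\ref{eig}) in multiplicative form:
\begin{equation}\label{mult}
\frac{\nu_j^{n+1}(x)}{\nu_j^n(x)}=\frac{(\nu^nQ_p)(x)}{\nu^n(x)},\qquad x\in A_j .
\end{equation}
We also use the chain rule $\KL(\nu^*\|\nu)=\KL(a^*\|a)+\Phi(\nu)$, where $a_j=\nu(A_j)$.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $u=\log(\nu^n/\nu^*)$ and $v=\log(\nu^nQ_p/\nu^*)$. Let $(X_i)$ be the stationary $Q_p$-chain, and let $\psi(t)=e^t-1-t$. Since $\E e^{u(X_0)-v(X_1)}=1$, identity (\ref{mult}) gives
\[
\Delta:=\Phi(\nu^n)-\Phi(\nu^{n+1})=\E[v(X_1)-u(X_0)]=\E\,\psi\big(u(X_0)-v(X_1)\big).
\]
The function $\psi_-(t)=\psi(-|t|)$ is even and convex, and $\frac13\min(|t|,t^2)\le\psi_-(t)\le\psi(t)$. Because $Q_p\ge(1-p)I$, both $\E\psi_-(u(X_0)-v(X_1))$ and $\E\psi_-(v(X_1)-u(X_1))$ are at most $\Delta/(1-p)$.

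With $m=m_p$, the difference $u(X_0)-u(X_m)$ is a sum of $2m$ increments of these two kinds. Put $\bar u=u-\E u(X_0)$. Convexity, the definition of $m_p$, and Jensen's inequality give
\[
\frac{\Delta}{1-p}\ge\E\psi_-\Big(\frac{u(X_0)-u(X_m)}{2m}\Big)\ge\frac12\,\E\psi_-\Big(\frac{\bar u(X_0)}{2m}\Big).
\]
So $\Delta\ge\Gamma\,\E\min(|\bar u|,\bar u^2)$, where expectations are now under $\nu^*$.

We have $\KL(\nu^*\|\nu^n)=\log\E e^{\bar u}$. If $\max|\bar u|\le1$, this is at most $\E\bar u^2$. Otherwise it is at most $\max|\bar u|\le\nu_{\min}^{-1}\E\min(|\bar u|,\bar u^2)$. In either case,
\[
\Gamma\nu_{\min}\Phi(\nu^n)\le\Gamma\nu_{\min}\KL(\nu^*\|\nu^n)\le\Delta\le\Phi(\nu^n).
\]
Thus $\Phi(\nu^n)\le e^{-\Gamma\nu_{\min}n}\Phi(\nu^0)$, and Pinsker's inequality gives the first claim. In particular, $\max|\bar u|\le1$ for all large $n$. From then on the factor $\nu_{\min}$ can be omitted, which gives the second claim.
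\end{proof}

The last proof combines the telescoping used for multiplicative weights \cite{AHK} with H\"older's inequality, applied in the spirit of Kingman's convexity theorem for positive matrices \cite{Kingman}.

\begin{proof}[Proof of Theorem~\ref{mean}]
For $y\in A_j$, H\"older's inequality and (\ref{mult}) give
\[
\sum_xQ_p(x,y)\prod_{i<n}\nu^i(x)^{1/n}\le\prod_{i<n}(\nu^iQ_p)(y)^{1/n}
=\Big(\frac{\nu_j^n(y)}{\nu_j^0(y)}\Big)^{1/n}\prod_{i<n}\nu^i(y)^{1/n}.
\]
Write $\hat\nu=\hat\nu^n$. Then $\hat\nu Q_p\le e^{\Lambda/n}\hat\nu$, and so for every $m$,
\begin{equation}\label{sub}
\hat\nu Q_p^m\le e^{m\Lambda/n}\hat\nu .
\end{equation}
In particular, $\|\hat\nu-\hat\nu Q_p^m\|\le m\Lambda/n$. Taking $m=m_p$ and using (\ref{basic}) gives $\|\hat\nu-\nu^*\|\le m_p\Lambda/n+\frac12\|\hat\nu-\nu^*\|$. This is (a).

For (b), write $Q_p^m=c'\Xi+(1-c')Q'$, where $\Xi(x,\cdot)=\xi_j$ for $x\in A_j$ and $Q'$ is a Markov kernel. Let $\hat a_j=\hat\nu(A_j)$. Joint convexity of relative entropy, the data processing inequality and the chain rule give
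\[
\KL(\nu^*\|\hat\nu Q_p^m)\le c'\,\KL(a^*\|\hat a)+(1-c')\KL(\nu^*\|\hat\nu)=\KL(\nu^*\|\hat\nu)-c'\Phi(\hat\nu).
\]
By (\ref{sub}), the left side is at least $\KL(\nu^*\|\hat\nu)-m\Lambda/n$. This proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABE} D. Aristoff, J. M. Bello-Rivas and R. Elber. A mathematical framework for exact milestoning. \emph{Multiscale Model. Simul.} 14 (2016). arXiv:1505.02451.

\bibitem{AHK} S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8 (2012), 121--164.

\bibitem{BK} E. Ben-Naim and P. L. Krapivsky. Multiscaling in inelastic collisions. \emph{Phys. Rev. E} 61 (2000), R5--R8.

\bibitem{Cai} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.

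\bibitem{DMTVW} A. R. Dinner, J. C. Mattingly, J. O. B. Tempkin, B. Van Koten and J. Weare. Trajectory stratification of stochastic dynamics. \emph{SIAM Review} 60 (2018). arXiv:1610.09426.

\bibitem{EM} G. Earle and J. C. Mattingly. Convergence of stratified MCMC sampling of non-reversible dynamics. arXiv:2111.05838, 2021.

\bibitem{EVK} G. Earle and B. Van Koten. Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164, 2022.

\bibitem{Kingman} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12 (1961), 283--284.

\bibitem{MS} J. Mandel and B. Sekerka. A local convergence proof for the iterative aggregation method. \emph{Linear Algebra Appl.} 51 (1983), 163--172.

\bibitem{MP} I. Marek and I. Pultarov\'a. A note on local and global convergence analysis of iterative aggregation--disaggregation methods. \emph{Linear Algebra Appl.} 413 (2006), 327--341.

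\bibitem{SLWD} J. Strahan, C. Lorpaiboon, J. Weare and A. R. Dinner. BAD-NEUS: Rapidly converging trajectory stratification. arXiv:2404.19653, 2024.

\end{thebibliography}

\end{document}
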